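# Securing Multi-Agent Systems against Accumulated Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent system builds its final solution from the solutions to many subtasks. Secure aggregation rules such as SecMAS select one agent's response for each subtask, and are analyzed one subtask at a time. We ask how far the selected responses can drift from the ground truth over a whole run, compared with the responses of a benign agent. We first show that per-subtask security does not compose: every rule with a guarantee like that of SecMAS can drift linearly in the number of subtasks, even without an attacker. We then determine the optimal guarantee. With $f$ malicious agents among $m\ge 2f+1$, the best factor for a deterministic selection rule is exactly $1+2(f+1)^{f+1}/f^f$. It is exactly $2f+1$ when a bound on the benign drift is known. Neither value depends on $m$, so adding benign agents does not dilute the attack. Over $h$ subtasks, the optimal factor is $\Theta(\min\{f,\sqrt h\})$. Randomized rules do benefit from more agents, but slowly: their optimal factor is $1+(2+o(1))/\ln(m/f)$ as $m/f\to\infty$.

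## 1 Introduction

In the multi-agent systems studied by Wang, Chen and Gong [1], a manager agent solves a user task through a sequence of subtasks. It sends each subtask to a group of agents, aggregates their responses, and finally combines the aggregated solutions. Their rule SecMAS applies Krum [2] to the embeddings of the responses. It *selects* one response, because an average of embeddings is not a text. They prove that the selected response is close to the ground truth of its subtask whenever the benign responses are.

The attacker, however, cares about the final solution. The targeted attack of [1] splits its goal into one target per subtask, and many small deviations in one direction can add up to a large one. This suggests a question. *Suppose that each benign agent's responses, taken together, stay within $\rho$ of the ground truth. How close can the manager stay?* To our knowledge, this has not been studied for selection rules. Adding up per-subtask guarantees gives a bound of order $h\rho$ after $h$ subtasks, and we show that such rules cannot avoid linear growth.

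To find the true limit, we construct the *treadmill attack*. The agents disagree slightly in ever-changing directions, so every change of the selected agent leaves a permanent error. The manager must therefore follow one agent for long periods, during which that agent is slowly led away. The manager cannot tell whether the agent is malicious or merely inaccurate. This turns aggregation into the classical problem of searching on rays.

We then give a matching rule, *Relay*. It follows one agent until that agent's history disagrees too much with the majority. It then hands over to a nearby agent and increases its tolerance. Its guarantee holds for a broad class of distances, including edit distance.

Our contributions are as follows:

- We show that per-subtask security and a drift bound independent of $h$ are incompatible.
- We determine the optimal deterministic factor exactly, for every $m\ge 2f+1$, both with and without a known bound on $\rho$.
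- We determine the dependence on $h$ up to absolute constants, and the optimal randomized factor asymptotically.

## 2 Background on Multi-Agent Systems

**Iterations:** One group of $m$ agents handles subtasks $i=1,\dots,h$. In iteration $i$, agent $k$ returns a response $r_i^k$. The ground-truth solution $y_i^*$ is hidden from the manager. A *selection rule* sees all responses so far, including the current ones, chooses an agent $k_i$, and outputs $y_i=r_i^{k_i}$. The choice is final, since later subtasks depend on it. An embedding model $\phi$ maps texts to unit vectors. We write $\mathbf e_i^k=\phi(r_i^k)$, $\mathbf e_i=\phi(y_i)$ and $\mathbf e_i^*=\phi(y_i^*)$.

**Transcripts:** Let $X_i^k=(r_1^k,\dots,r_i^k)$, $Y_i=(y_1,\dots,y_i)$ and $Y_i^*=(y_1^*,\dots,y_i^*)$. A *transcript distance* is a pseudometric $d$ on transcripts of each length that the manager can compute. We require that appending the same response $r$ does not increase it:
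$$d(Ur,Vr)\le d(U,V).\tag{1}$$
The edit distance between the concatenated texts is one example. Our main example is the *pooled distance*
$$d(U,V)=\Big\|\sum_j\phi(u_j)-\sum_j\phi(v_j)\Big\|,$$
which models a final solution whose embedding is pooled from those of its parts.

**Drift:** Let $B$ be the set of malicious agents. The *benign drift* and the *manager's drift* are
$$\rho=\max_{k\notin B}\ \max_{i\le h}\ d(X_i^k,Y_i^*),\qquad \Delta=\max_{i\le h}\ d(Y_i,Y_i^*).$$
We maximize over $i$ because the system may stop after any iteration. A deterministic rule has *factor $K$* if $\Delta\le K\rho$ in every run. A manager who knew the identity of one benign agent would achieve factor $1$.

**Remarks:** For the pooled distance, drift controls cosine similarity. If $\Delta<\|\sum_i\mathbf e_i^*\|$, the angle between $\sum_i\mathbf e_i$ and $\sum_i\mathbf e_i^*$ is at most $\arcsin(\Delta/\|\sum_i\mathbf e_i^*\|)$. This limits both untargeted and targeted attacks on the final solution. With several agent groups, the manager can run one rule per group, and the pooled bounds add.

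## 3 Threat Model

**Attacker's goal:** The attacker wants $\Delta$ to be large compared with $\rho$.

**Attacker's capability:** The attacker controls a set $B$ of at most $f$ agents, fixed throughout the run, where $f\ge1$ and $m\ge2f+1$. These agents may collude and send arbitrary responses. We make no distributional assumption on the benign responses.

**Attacker's background knowledge:** The attacker knows the rule and sees the benign responses and all earlier selections. It does not see the future coins of a randomized rule.

For randomized rules, a *scenario* fixes $B$ and produces the responses and ground truth of each iteration as a function of the earlier selections. Let $\rho_{\max}$ be the supremum of $\rho$ over its runs. A randomized rule has factor $K$ if $\mathbb E\Delta\le K\rho_{\max}$ in every scenario.

Rules know $m$ and $f$. Unless stated otherwise, they are told nothing about $\rho$.

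## 4 Drift Attacks

In this section $d$ is the pooled distance. We assume that every unit vector is the embedding of some text, and fix one such text per vector.

### 4.1 Per-Iteration Security Does Not Compose

Call a rule *per-iteration secure* if there is a constant $C$ with the following property. In every iteration and for every $\epsilon>0$, if all benign agents satisfy $\cos(\mathbf e_i^k,\mathbf e_i^*)>1-\epsilon$, then $\cos(\mathbf e_i,\mathbf e_i^*)>1-C\epsilon$ almost surely. The proof of Theorem 1 in [1] establishes this property for SecMAS when $m\ge 2f+2$.

**Theorem 1 (Linear drift).** *For every per-iteration secure rule and every $h$, there is a run with no malicious agents in which $\rho>0$ and $\Delta\ge\lfloor hf/m\rfloor\rho$. This holds even if the rule uses history, uses randomness, or writes its own solutions.*

*Proof.* See Appendix A.

### 4.2 The Treadmill Attack

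Fix a selection rule, an integer $p\ge1$, and numbers $T>0$ and $0<\eta\le1$ such that $T/\eta$ is an integer. Put $h=1+T/\eta$ and $\gamma=m^{-1/p}$. Choose $v^1,\dots,v^m$ in the unit ball of $\mathbb R^p$ at pairwise distances at least $\gamma$. Such points exist because a maximal $\gamma$-separated subset of the ball has at least $\gamma^{-p}$ points, by volume.

**Positions:** After iteration $i\ge1$, agent $k$ has a position
$$P_i^k=(a_i^k,\;Q_iv^k)\in\mathbb R\times\mathbb R^{2p+1}.$$
Here $a_i^k\ge0$ is its *height*, and $Q_i:\mathbb R^p\to\mathbb R^{2p+1}$ is a linear isometric embedding. We set $P_0^k=0$. The agent's response encodes its step $P_i^k-P_{i-1}^k$. Write $(\xi_i,z_i)$ for the sum of the steps selected up to iteration $i$, and put $o_i=z_i-Q_iv^{k_i}$.

In iteration 1, all heights are zero and $Q_1$ is arbitrary. Each later iteration $i$ has two steps.

- **Step I: rotation.** Choose $Q_i$ with range orthogonal to $o_{i-1}$ and to the range of $Q_{i-1}$. This imposes at most $p+1$ linear constraints, so it is possible.
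- **Step II: lowering or raising.** If an agent other than $k_{i-1}$ has positive height, lower it by $\eta$. Otherwise, raise agent $k_{i-1}$ by $\eta$.

At most one agent has positive height at any time. Let $F_i$ be $\eta$ times the number of raises up to iteration $i$. Let $\nu_i$ be the number of *switches* so far, that is, indices $2\le j\le i$ with $k_j\ne k_{j-1}$.

**Hidden ground truth:** For $0\le x\le T$ and $|B|\le f$, the scenario $I(x,B)$ has malicious set $B$. Its ground truth starts at position $0$. After iteration $i\ge1$, the ground truth is at $(-x/2,0)$ if all benign heights are zero, and at $(x/2,0)$ otherwise. The scenario follows the construction until a benign agent would rise above $x$. From that iteration on it is *frozen*: all steps, including those of the ground truth, are zero. The rule sees the same responses in all these scenarios until they freeze.

**Embeddings:** Every step has norm at most $M=T+3$. With $\lambda=1/(hM^2)$, we encode a step $u$ as the unit vector
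$$\big(\lambda u,\ \sqrt{1-\lambda^2\|u\|^2}\big)\in\mathbb R^{2p+3}.$$

**Lemma 1.** *Measure drift in units of $\lambda$. In $I(x,B)$ we have $\rho\le x/2+2$. If the scenario has not frozen by iteration $i\ge1$, then $\Delta\ge\gamma\sqrt{\nu_i}$. If moreover all benign heights are zero after iteration $i$, then*
$$\Delta\ge F_i-\eta\nu_i+x/2.$$

*Proof.* See Appendix B.

A rule that switches often is hurt by the first bound on $\Delta$. A rule that switches rarely pays for nearly every raise.

### 4.3 Effectiveness of the Attack

Define
$$K_f=1+2\,\frac{(f+1)^{f+1}}{f^f},$$
which lies between $2ef+1$ and $2e(f+1)+1$.

**Theorem 2 (Lower bounds).** *Let the embedding dimension be at least $5$.*

*(a) No deterministic selection rule has factor below $K_f$.*

*(b) For $K<2f+1$, no deterministic selection rule that is given a number $\rho_0$ can guarantee $\Delta\le K\rho_0$ whenever $\rho\le\rho_0$.*

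*(c) If the dimension is at least $2\lceil\log_2m\rceil+3$, every deterministic selection rule has factor at least $\frac16\min\{f,\lfloor\sqrt{h-1}/2\rfloor\}$ on runs of length $h$.*

*(d) Every randomized selection rule has factor at least $1+2/\max\{1,\ln(m/f)\}$.*

*Proof.* See Appendix C.

## 5 Relay: A Secure Aggregation Rule

**Intuition:** By (1), copying one agent never increases the manager's distance from that agent. The manager therefore pays only when it changes agents. It should change rarely, and only to a nearby agent. It does not know how much disagreement is normal, so it increases its tolerance geometrically.

**History scores:** For any transcript distance $d$, let
$$D_i(k,l)=\max_{j\le i}d(X_j^k,X_j^l),\qquad D_0=0.$$
Let $N_i(k)$ consist of the $m-f$ agents nearest to $k$ under $D_i$, including $k$ itself, with ties broken by index. The *score* of $k$ is $s_i(k)=\max_{l\in N_i(k)}D_i(k,l)$.

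**Our aggregation rule Relay:** Keep a *leader* $\ell$ and a *threshold* $\tau$, initially $\ell=1$ and $\tau=0$. Put $b=1+1/f$. In iteration $i$:

1. If $s_i(\ell)>\tau$, *dismiss* the leader. Let the new leader $\ell'$ minimize $s_i$ over $N_{i-1}(\ell)$. Set $\ell\leftarrow\ell'$ and $\tau\leftarrow\max\{b\tau,s_i(\ell')\}$.
2. Output $r_i^\ell$.

The new leader may be the same agent as the old one. If a bound $\rho_0\ge\rho$ is known, keep $\tau=2\rho_0$ throughout instead. Each iteration needs $O(m^2)$ distance evaluations.

**Randomized Relay:** Put $\beta=f/(m-f)$ and fix $b\in(1,1/\beta)$. As long as some agent has score zero, take such an agent as leader and copy it. In the first iteration in which all scores are positive, let $\theta$ be the smallest score. Draw $U$ uniformly from $[0,1)$ and set $\tau=\theta b^{U-1}$. In this and every later iteration $i$:

1. Let $N=N_{i-1}(\ell)$, where $\ell$ is the previous leader (agent 1 if $i=1$).
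2. While $s_i(\ell)>\tau$, dismiss the leader, multiply $\tau$ by $b$, and draw a new leader $\ell$ uniformly from $N$.
3. Output $r_i^\ell$.

**Balance, a rule for short runs:** For the pooled distance $d$, define another transcript distance
$$\bar d(U,V)=\max\Big\{d(U,V),\ \Big(\sum_j\|\phi(u_j)-\phi(v_j)\|^2\Big)^{1/2}\Big\}.$$
Balance computes the scores from $\bar d$. Let $\tau_i$ be the $(m-f)$-th smallest score in iteration $i$, rounded up to an integer power of two, with zero left as zero. Let $A_i=\{k:s_i(k)\le\tau_i\}$, and let $\bar{\mathbf e}_i$ be the mean of $\mathbf e_i^k$ over $A_i$. Balance selects the agent $k\in A_i$ that minimizes
$$\Big\|\sum_{j<i}(\mathbf e_j-\bar{\mathbf e}_j)+\mathbf e_i^k-\bar{\mathbf e}_i\Big\|.$$

## 6 Security Guarantees

### 6.1 Security over Arbitrarily Long Runs

**Theorem 3 (Security of Relay).** *For every transcript distance, Relay satisfies $\Delta\le K_f\rho$. Given $\rho_0\ge\rho$, its fixed-threshold version satisfies $\Delta\le(2f+1)\rho_0$.*

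*Proof.* See Appendix D.

By Theorem 2(a) and (b), both constants are optimal for the pooled distance. One malicious agent costs a factor of exactly $9$, whether the group has three agents or a million.

### 6.2 Security over Short Runs

Let $\bar\rho$ be the benign drift measured with $\bar d$. Each benign error $\mathbf e_i^k-\mathbf e_i^*$ is a difference of two cumulative errors, so $\bar\rho\le2\sqrt h\,\rho$.

**Theorem 4 (Security of Balance).** *For the pooled distance, Balance satisfies $\Delta\le93\bar\rho\le186\sqrt h\,\rho$.*

*Proof.* See Appendix E.

Every factor is at least $1$, since all agents may give the same wrong response. Theorems 2(c), 3 and 4 therefore show that the optimal deterministic factor on runs of length $h$ is $\Theta(\min\{f,\sqrt h\})$, with absolute constants.

The proof also shows where the dependence on $f$ comes from. A manager who could output the averages $\bar{\mathbf e}_i$, with scores computed from $d$, would have drift at most $85\rho$ for all $f$ and $h$. The dependence is a cost of having to select.

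### 6.3 Security with Randomization

**Theorem 5 (Security of Randomized Relay).** *For every transcript distance, Randomized Relay has factor at most*
$$1+\frac{2(1-\beta)}{(1-\beta b)\ln b}.$$

*Proof.* See Appendix F.

For small $\beta$, take $b=1/(\beta\ln(1/\beta))$. The bound becomes $1+(2+o(1))/\ln(m/f)$, which matches Theorem 2(d).

The table summarizes the results. Its last column uses the default group of [1], with $b=2.2$ in the last row.

| Rules | Optimal factor | $m=10,\ f=2$ |
|---|---|---|
| Per-iteration secure, including SecMAS | at least $\lfloor hf/m\rfloor$ | at least $\lfloor h/5\rfloor$ |
| Deterministic | exactly $K_f$ | $14.5$ |
| Deterministic, bound on $\rho$ known | exactly $2f+1$ | $5$ |
| Deterministic, $h$ iterations | $\Theta(\min\{f,\sqrt h\})$ | at most $14.5$ |
| Randomized | $1+(2+o(1))/\ln(m/f)$ | at most $5.23$ |

## 7 Related Work

**Secure aggregation rules:** Guarantees for a single aggregation step are given in [1, 2, 3, 4, 5]. Our score is the majority radius used by Hsu and Sabato [3], following Nemirovski and Yudin, applied here to histories. Applied once to the complete transcripts, it gives factor $3$, but the manager would have to postpone all its choices to the end. Ertan et al. [9] give an end-to-end certificate of a different kind for agent teams. They use noisy counts to bound the attacker's influence on output probabilities, and their bound grows as the square root of the number of rounds in which an agent contributes.

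**History in Byzantine learning:** Karimireddy, He and Jaggi [6] show that rules ignoring history let small biases accumulate, and that median-like rules can fail on skewed noise without attackers. Theorem 1 is a deterministic form of the latter effect that also covers rules with memory. Alistarh, Allen-Zhu and Li [7] filter workers by their running sums and average the rest; the averaging step in Balance follows this idea. Kane et al. [8] control the total error of online robust mean estimation. These methods output averages or other computed vectors under distributional assumptions, so they do not face the obstacle in Theorem 2.

**Online search and vector balancing:** The number $K_f$ is the optimal competitive ratio for searching on $f+1$ rays [10, 11]. Related ratios arise in multi-target search [12] and in choosing among online algorithms [13]. Geometric thresholds and their random shift [14] come from that literature, and our proof of Lemma 2 uses a potential in the style of [15]. In search problems, costs are observed and never cancel. Here errors are hidden, they can cancel, and the manager sees the responses before choosing. The treadmill attack removes the last two advantages. Its orthogonal moves, and the greedy choice in Balance, are standard devices in vector balancing [16].

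## 8 Conclusion, Limitations, and Future Work

Securing each subtask and securing the final solution require different aggregation rules. For deterministic selection, the optimal end-to-end factor depends only on the number of malicious agents, and Relay attains it.

Our results are worst-case, and we ran no experiments. The lower bounds use the pooled distance, arbitrary embeddings, and unfavorable benign errors. Theorem 2(d) also lets those errors depend on earlier selections. The exact constants are approached only on long runs. Like any guarantee stated in a distance, ours says nothing about harmful content that the distance cannot see, and a real manager's final synthesis need not satisfy (1). The exact randomized factor for fixed $m$ and $f$ remains open, as does the exact deterministic factor for fixed $h$.

## A Proof of Theorem 1

Suppose that $m-f$ agents submit the same embedding in some iteration. They could be the benign agents, and their response could be the ground truth. Letting $\epsilon\to0$ shows that a per-iteration secure rule must output that embedding.

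Fix distinct unit vectors $\mathbf e$ and $\mathbf e'$. In iteration $i$, the agents $(i-1)f+1,\dots,if$, numbered modulo $m$, submit $\mathbf e'$. All others submit $\mathbf e$, so the rule always outputs $\mathbf e$. Let the ground truth be $\mathbf e'$ when $\lfloor if/m\rfloor>\lfloor(i-1)f/m\rfloor$, and $\mathbf e$ otherwise.

After $i$ iterations, the ground truth has been $\mathbf e'$ exactly $\lfloor if/m\rfloor$ times. Every agent has submitted $\mathbf e'$ either that many times or once more. Hence $\rho=\|\mathbf e-\mathbf e'\|$, attained in iteration 1, and $\Delta=\lfloor hf/m\rfloor\,\|\mathbf e-\mathbf e'\|$. ∎

## B Proof of Lemma 1

The last coordinate of each embedding lies in $[1-\lambda^2M^2,1]$, and $h\lambda^2M^2=\lambda$. In units of $\lambda$, the pooled distance between two transcripts is therefore at least the distance between their positions, and at most that distance plus $1$.

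A benign agent differs from the ground truth by at most $x/2$ in the first coordinate. In the other coordinates it differs by a vector of norm at most $1$. Thus $\rho\le x/2+2$.

**Cost of switching:** We have $o_1=0$. For $i\ge2$, the identity $z_i=z_{i-1}+Q_iv^{k_i}-Q_{i-1}v^{k_i}$ gives
$$o_i=o_{i-1}+Q_{i-1}(v^{k_{i-1}}-v^{k_i}).$$
By Step I, both terms on the right are orthogonal to the range of $Q_i$. So $o_i$ is orthogonal to the range of $Q_i$ for every $i$. Applying this fact to $i-1$ shows that the two terms are also orthogonal to each other. Each switch therefore adds at least $\gamma^2$ to $\|o_i\|^2$, and
$$\Delta\ge\|z_i\|=\|o_i+Q_iv^{k_i}\|\ge\|o_i\|\ge\gamma\sqrt{\nu_i}.$$

**Cost of staying:** In an iteration without a switch, $\xi_i$ and $F_i$ change by the same amount: $\eta$ for a raise and $0$ for a lowering. In an iteration with a switch, $F_i-\xi_i$ increases by at most $\eta$. Hence $\xi_i\ge F_i-\eta\nu_i$. When all benign heights are zero, the first coordinate of the ground truth is $-x/2$, which gives the last claim. ∎

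## C Proof of Theorem 2

We measure drift in units of $\lambda$, and take $p=1$ except in part (c).

Consider the construction run for all $h$ iterations without freezing. An *excursion* starts when an agent, its *owner*, is raised from height zero. It ends when the owner returns to zero or the run ends. Its *length* is $\eta$ times the number of raises in it, which bounds the height reached. Let the lengths be $x_1,\dots,x_n$, and put $S_j=x_1+\dots+x_j$. There are no more lowerings than raises, so
$$S_n=F_h\ge T/2.\tag{2}$$

The scenario $I(T,\emptyset)$ never freezes. By Lemma 1, a rule with factor $K$ satisfies
$$\gamma\,\mathbb E\sqrt{\nu_h}\le K(T/2+2).\tag{3}$$
The right side does not depend on $\eta$.

We need a finite version of the lower bound for ray search.

**Lemma 2.** *Let $\kappa^*=(f+1)^{f+1}/f^f$, $1\le\kappa<\kappa^*$ and $C>0$. For positive numbers $x_1,\dots,x_n$ with partial sums $S_j$, let $u_j$ be the $f$-th largest of $x_1,\dots,x_j$, with $u_j=0$ for $j<f$. Suppose that $S_{j+1}\le\kappa u_j+C$ for $0\le j<n$. Then $S_n$ is bounded by a number depending only on $f$, $\kappa$ and $C$.*

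*Proof.* Put $\kappa'=(\kappa+\kappa^*)/2$ and $S^\circ=C\kappa'/(\kappa'-\kappa)$. We may assume $S_n\ge S^\circ$. Let $j_0$ be the first index with $S_{j_0+1}\ge S^\circ$. For $j_0\le j<n$, the hypothesis gives
$$S_{j+1}\le\kappa'u_j.$$
For these $j$, let $\Phi_j$ be the product of the $f$ largest of $x_1,\dots,x_j$, divided by $S_j^f$. Then $(\kappa')^{-f}\le\Phi_j\le1$.

Consider $j_0\le j\le n-2$. If $x_{j+1}\le u_j$, then $u_{j+1}=u_j$ and $\Phi_{j+1}\le\Phi_j$. Otherwise $x_{j+1}$ replaces $u_j$ among the $f$ largest. With $t=S_j/S_{j+1}$,
$$\frac{\Phi_{j+1}}{\Phi_j}=\frac{x_{j+1}}{u_j}\,t^f\le\kappa'(1-t)t^f\le\frac{\kappa'}{\kappa^*}<1.$$
The second case therefore occurs at most $L=f\ln\kappa'/\ln(\kappa^*/\kappa')$ times. Each time, $u_{j+1}\le S_{j+1}\le\kappa'u_j$. Since $u_{j_0}\le S_{j_0}<S^\circ$, we obtain $S_n\le\kappa'u_{n-1}\le(\kappa')^{L+1}S^\circ$. ∎

**Part (a):** Suppose that a deterministic rule has factor $K=1+2\kappa<K_f$. Increasing $K$ if necessary, we may assume $\kappa\ge1$. Choose $T$ so that $T/2$ exceeds the bound of Lemma 2 with $C=2K+1$. By (3), we can then choose $\eta$ so small that $\eta\nu_h\le1$.

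Fix $0\le j<n$. Let $B$ contain the owner of excursion $j+1$ and the owners of the $f-1$ longest earlier excursions (all of them, if there are fewer). Up to the last raise of excursion $j+1$, no agent outside $B$ rises above $u_j$. At that raise, $I(u_j,B)$ has not frozen, all benign heights are zero, and $F_i=S_{j+1}$. Lemma 1 gives
$$S_{j+1}-1+u_j/2\le K(u_j/2+2),$$
that is, $S_{j+1}\le\kappa u_j+C$. Lemma 2 now contradicts (2).

**A common step for (b) and (c):** Let $1\le g\le f$ be an integer, let $x$ be a positive multiple of $\eta$, and take $T=2gx$. By (2), there is a raise at some iteration $i$ with $F_i=gx$. The excursions before the current one have total length below $gx$, so at most $g-1$ of them are longer than $x$. Let $B$ contain their owners and the current owner. Applying Lemma 1 to $I(x,B)$ gives $\rho\le x/2+2$ and
$$\Delta\ge\max\Big\{\gamma\sqrt{\nu_i},\ \big(g+\tfrac12\big)x-\eta\nu_i\Big\}.\tag{4}$$

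**Part (b):** Take $g=f$ and an integer $x$, and give the rule the bound $\rho_0=x/2+2$. Choose $1/\eta$ to be an integer with $\gamma/\sqrt\eta\ge(f+1)x$. If $\eta\nu_i>1$, the first term of (4) exceeds $(f+1)x$. Otherwise the second term is at least $(f+\frac12)x-1$. Thus $\Delta/\rho_0\ge((f+\frac12)x-1)/(x/2+2)$, which tends to $2f+1$ as $x\to\infty$.

**Part (c):** Let $g=\min\{f,\lfloor\sqrt{h-1}/2\rfloor\}$, which we may assume is positive. Take $p=\lceil\log_2m\rceil$, so that $\gamma\ge1/2$, and take $x=2$ and $\eta=1/g$. The construction uses $1+4g^2\le h$ iterations. We pad it with frozen iterations, which change no distance. If $\nu_i\ge g^2$, the first term of (4) is at least $g/2$. Otherwise the second term exceeds $g$. Since $\rho\le3$, the factor is at least $g/6$.

**Part (d):** Put $\alpha=f/m$ and $H=\max\{1,\ln(1/\alpha)\}$. For every $t>1$,
$$\frac{\ln t}{1-1/t}\le1+\ln t\le\ln(1/\alpha)+\alpha t\le H(1+\alpha t).\tag{5}$$
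Fix a large $\Lambda$, and put $x_-=\Lambda$, $x_+=\Lambda e^\Lambda$ and $T=6x_+$. Let $G$ be the event $\eta\nu_h\le1$. By (3) and Markov's inequality, $\Pr(G)\to1$ as $\eta\to0$.

Fix the rule's coins, which determines the excursions. Let $W(x,B)$ be the largest value of $F_i$ over iterations $i\ge1$ at which $I(x,B)$ has not frozen and all benign heights are zero. Let $W(x)$ be its average over uniformly random sets $B$ of size $f$.

Call a length a *record* if it exceeds all earlier lengths. Let $c_1<\dots<c_{J-1}$ be the records in $(x_-,x_+)$, and put $c_0=x_-$ and $c_J=x_+$. We claim that for $x\in[c_q,c_{q+1})$,
$$W(x)\ge c_q\mathbf 1[q\ge1]+\alpha c_{q+1}.\tag{6}$$

Suppose first that some excursion is longer than $x$, and let $j$ be the first one. Its length is a record, so $x_j\ge c_{q+1}$. If $q\ge1$, the record $c_q$ comes earlier. Just before excursion $j$, all heights are zero and the scenario has not frozen, so $W(x,B)\ge S_{j-1}$. With probability $\alpha$ its owner is in $B$, and then $W(x,B)\ge S_{j-1}+x_j$. This proves (6).

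If no excursion is longer than $x$, the scenario never freezes. Just before the last excursion, $F_i\ge T/2-x\ge2x_+$, so (6) holds again.

Integrating (6), and applying (5) with $t=c_{q+1}/c_q$, gives
$$\int_{x_-}^{x_+}\frac{W(x)}{x^2}\,dx\ \ge\ \sum_{q=0}^{J-1}(c_q+\alpha c_{q+1})\Big(\frac1{c_q}-\frac1{c_{q+1}}\Big)-1\ \ge\ \frac\Lambda H-1.$$
The $-1$ accounts for the missing term $c_0$ in (6).

Now average the rule's guarantee over $B$. By Lemma 1, for every $x\in[x_-,x_+]$,
$$K(x/2+2)\ge\mathbb E\big[\mathbf 1_G\,(x/2-1+W(x))\big].$$
Divide by $x$ and integrate against the probability measure $dx/(\Lambda x)$ on $[x_-,x_+]$. This yields
$$K\Big(\frac12+\frac2\Lambda\Big)\ge\Pr(G)\Big(\frac12+\frac1H-\frac2\Lambda\Big).$$
Letting $\eta\to0$ and then $\Lambda\to\infty$ gives $K\ge1+2/H$. ∎

## D Proof of Theorem 3

**Lemma 3.** *For every transcript distance:*

*(i) $s_i(k)$ is nondecreasing in $i$, and $s_i(k)\le2\rho$ if $k$ is benign.*

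*(ii) $N_i(k)$ contains a benign agent, and $d(X_i^k,Y_i^*)\le s_i(k)+\rho$.*

*(iii) $D_i(k,l)\le s_i(k)+s_i(l)$.*

*Proof.* For (i), $D_i$ is nondecreasing in $i$, and the benign agents, of which there are at least $m-f$, are pairwise within $2\rho$. For (ii), $|N_i(k)|=m-f>f$; apply the triangle inequality through a benign member. For (iii), $N_i(k)$ and $N_i(l)$ intersect because $2(m-f)>m$. ∎

**Drift in terms of thresholds:** Let $(\ell_0,\tau_0),(\ell_1,\tau_1),\dots$ be the successive leaders and thresholds. If iteration $i$ ends with the pair $(\ell_j,\tau_j)$, then
$$s_i(\ell_j)\le\tau_j\qquad\text{and}\qquad d(Y_i,X_i^{\ell_j})\le\sum_{q<j}\tau_q.\tag{7}$$
We prove this by induction on $i$. The first inequality follows from the update rule. Without a dismissal, (1) preserves the second. If $\ell_j$ is dismissed in iteration $i$, then $\ell_{j+1}\in N_{i-1}(\ell_j)$, so
$$d(X_{i-1}^{\ell_j},X_{i-1}^{\ell_{j+1}})\le s_{i-1}(\ell_j)\le\tau_j.$$
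The triangle inequality and (1) then give the second inequality for $j+1$.

By (7) and Lemma 3(ii),
$$d(Y_i,Y_i^*)\le\rho+\sum_{q<j}\tau_q+\tau_j\,\mathbf 1[\ell_j\in B].\tag{8}$$
Every threshold counted in (8) belongs to a leader that is dismissed or malicious.

**Bounding the thresholds:** By Lemma 3(i) and (ii), every new leader has score at most $2\rho$ when chosen. Call an index $q$ *high* if $\tau_q>2\rho$. Index $0$ is not high, and every high index satisfies $\tau_q=b\tau_{q-1}$. Thresholds never decrease, so the high indices form a final segment.

A leader dismissed at a high index has score above $2\rho$. It is therefore malicious and is never chosen again. It follows that the leaders at high indices are distinct, and that at most $f$ high indices are counted in (8). The largest counted threshold is thus at most $2\rho b^f$.

Since $\tau_{q+1}\ge b\tau_q$ for all $q$, (8) gives
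$$d(Y_i,Y_i^*)\le\rho+2\rho\,\frac{b^{f+1}}{b-1}=K_f\rho.$$

**Known bound:** With $\tau_q=2\rho_0$ for all $q$, inequalities (7) and (8) still hold, because each new leader has score at most $2\rho\le2\rho_0$. Every dismissed leader is malicious and is never chosen again. So at most $f$ thresholds are counted, and $\Delta\le\rho+2f\rho_0$. ∎

## E Proof of Theorem 4

We apply Lemma 3 with $\bar d$ and $\bar\rho$. The thresholds $\tau_i$ are nondecreasing and at most $4\bar\rho$, and $|A_i|\ge m-f>m/2$. Every $k\in A_i$ satisfies
$$\bar d(X_i^k,Y_i^*)\le5\bar\rho.\tag{9}$$
Fix $t\le h$.

**Drift of the averages:** Split $1,\dots,t$ into maximal phases of constant threshold. Let phase $q\in\{1,\dots,n\}$ have threshold $\tau^{(q)}$ and end at $t_q$. The threshold at least doubles between phases, so $\sum_q\tau^{(q)}\le8\bar\rho$. Within a phase, the sets $A_i$ can only shrink. Choose $g_q\in A_{t_q}$ for each $q$. Then
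$$\sum_{i\le t}(\bar{\mathbf e}_i-\mathbf e_i^{g_n})=\sum_{q\le n}\ \sum_{i\in\text{phase }q}(\bar{\mathbf e}_i-\mathbf e_i^{g_q})+\sum_{q<n}\ \sum_{i\le t_q}(\mathbf e_i^{g_q}-\mathbf e_i^{g_{q+1}}).$$
By Lemma 3(i) and (iii), term $q$ of the second sum has norm at most $\tau^{(q)}+\tau^{(q+1)}$.

For the first sum, fix a phase $q$ and an agent $k$. The iterations of the phase with $k\in A_i$ form an initial segment. If it is nonempty, let $t'$ be its last iteration. Since $D_{t'}(k,g_q)\le2\tau^{(q)}$, the sum of $\mathbf e_i^k-\mathbf e_i^{g_q}$ over any subinterval of this segment has norm at most $4\tau^{(q)}$. The weights $1/|A_i|$ are nondecreasing and at most $1/(m-f)$. Summation by parts therefore bounds the contribution of agent $k$ by $4\tau^{(q)}/(m-f)$. Summing over $k$ bounds term $q$ by $8\tau^{(q)}$.

The two sums together have norm at most $10\sum_q\tau^{(q)}\le80\bar\rho$. Applying (9) to $g_n$ gives
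$$\Big\|\sum_{i\le t}(\bar{\mathbf e}_i-\mathbf e_i^*)\Big\|\le85\bar\rho.$$
This step uses only the pooled part of $\bar d$. With scores computed from $d$, it gives the bound $85\rho$ stated in Section 6.2.

**Cost of selecting:** Let $\mathbf w_i=\sum_{j\le i}(\mathbf e_j-\bar{\mathbf e}_j)$. The selected agent does at least as well as a uniformly random member of $A_i$, and the mean minimizes the sum of squared distances. Hence
$$\|\mathbf w_i\|^2-\|\mathbf w_{i-1}\|^2\le\frac1{|A_i|}\sum_{k\in A_i}\|\mathbf e_i^k-\bar{\mathbf e}_i\|^2\le\frac1{m-f}\sum_{k\in A_i}\|\mathbf e_i^k-\mathbf e_i^*\|^2.$$
Sum over $i\le t$, and apply (9) to each agent at the last such iteration in which it belongs to $A_i$. This gives $\|\mathbf w_t\|^2\le25\bar\rho^2m/(m-f)\le50\bar\rho^2$. Therefore $\Delta\le(85+\sqrt{50})\bar\rho\le93\bar\rho$. ∎

## F Proof of Theorem 5

As long as some score is zero, Lemma 3(iii) and (1) keep the manager at distance zero from its leader. The drift during this stage is at most $\rho$.

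Suppose that this stage ends, and condition on the history up to the responses that end it. Then $0<\theta\le2\rho_{\max}$, and $U$ is independent of this history. Let $\ell_0$ be the leader at that moment, and let $\ell_1,\ell_2,\dots$ be the later draws. Their thresholds are $\tau_j=\theta b^{j-1+U}$.

All draws in one iteration come from the neighborhood of the leader with which that iteration began. The induction for (7) therefore applies again, and (8) holds.

Let $j^*$ be the first index with $\tau_{j^*}\ge2\rho_{\max}$. Since $\tau_0<\theta$, we have $j^*\ge1$. Moreover $\tau_{j^*}=2\rho_{\max}b^V$, where $V$ is uniform on $[0,1)$. So $\mathbb E\tau_{j^*}=2\rho_{\max}(b-1)/\ln b$.

A benign leader with index at least $j^*$ is never dismissed. Thus $\tau_{j^*+n}$ is counted in (8) only if $\ell_{j^*},\dots,\ell_{j^*+n}$ are all drawn and all malicious. Given the past, each draw is malicious with probability at most $\beta$. Given $U$, this event therefore has probability at most $\beta^{n+1}$. The thresholds before $j^*$ sum to at most $\tau_{j^*}/(b-1)$. Hence
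$$\mathbb E\Delta\le\rho_{\max}+\mathbb E\tau_{j^*}\Big(\frac1{b-1}+\sum_{n\ge0}\beta^{n+1}b^n\Big)=\rho_{\max}\Big(1+\frac{2(1-\beta)}{(1-\beta b)\ln b}\Big).\qquad∎$$
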